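# The Worst-Case Rate of Flexible Coordinate Descent over All Separable Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible Coordinate Descent (FCD) samples $\tau$ of $N$ coordinates and minimizes a model built from the corresponding block of the Hessian. Without a regularizer, such blocks are known to remove the effect of large eigenvalues. We ask for the best linear rate that holds for *all* separable convex regularizers at once. We determine it for every Gaussian design whose spectrum decays at most polynomially. It is given by an explicit spectral formula, up to a power of $(N/\tau)\ln N$, and the Lasso at the origin attains it. For eigenvalues $j^{-a}$ with $a>1$ and a fixed ratio $\tau/N$, the reciprocal of the rate equals
$$\exp\Big(2\sqrt{(a-1)\ln N\,\ln(N/\tau)}\Big)$$
up to polylogarithmic factors. The resulting iteration complexity is subpolynomial in $N$, whereas the published bounds are polynomial.

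## 1 Introduction

We study the composite problem
$$\min_{x\in\mathbb R^N}F(x):=f(x)+\Psi(x),\qquad \Psi(x)=\sum_{i=1}^N\Psi_i(x^i),$$
where $f$ is smooth and strongly convex and each $\Psi_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. Examples include the Lasso, the elastic net and box-constrained quadratic programs.

The FCD method of Fountoulakis and Tappenden [1] draws a new block of coordinates at every iteration, so its model can use every entry of the Hessian. Their experiments use blocks containing a fixed fraction of the coordinates, with both $\ell_1$ and $\ell_2$ penalties. Their theory covers all separable regularizers with one bound, but that bound shows no gain from the off-diagonal entries.

This raises a question. *How much of the benefit of block curvature survives the least favourable regularizer, and which regularizer is that?*

The difficulty is the following. A block step gains from curvature because some sampled coordinates cancel the effect of others along stiff directions. A nonsmooth $\Psi$ can hold these coordinates at a kink, or let them move in one direction only.

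### 1.1 Literature review

For diagonal models, Richtárik and Takáč [2] give rates that are uniform over separable regularizers. For models using Hessian blocks, uniform rates appear in [1], in Qu, Richtárik, Takáč and Fercoq [3], in Doikov and Richtárik [4], and in Lee and Wright [5]. For $\tau\le N/2$, all of these depend on the ratio of a diagonal entry of the Hessian to its smallest eigenvalue. The authors of [3] note that their proximal rate is weaker than their smooth rate, and suggest that their analysis is the cause.

Much more is known when $\Psi=0$. Improved rates for quadratics appear in [6]. Rates governed by the tail of the spectrum hold for determinantal sampling [7,8], and for uniform sampling after a random rotation [9,10]. These arguments treat the block step as a linear projection, which it no longer is when $\Psi$ is nonsmooth.

Our proofs borrow several ideas. Sparse sign-preserving decompositions are used for linearly constrained coordinate descent in [11,12]. Adjusting sampling weights to meet linear identities is the calibration method of survey sampling [13]. We combine it with a reweighting lemma of Cohen et al. [14]. Lemma 8 adapts the classical maximal-volume comparison of Kolmogorov and Bernstein widths; see [15].

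### 1.2 Contributions

1. **A spectral formula for the worst-case rate.** Theorem 10 gives matching upper and lower bounds over all separable convex regularizers. They differ by a polylogarithmic factor when $\tau/N$ is fixed.
2. **An extremal regularizer.** The worst case is attained, to the same precision, by the unweighted $\ell_1$ norm at $x=0$.
3. **Subpolynomial iteration complexity.** For power-law spectra and $\tau=N^{1-o(1)}$, FCD needs $N^{o(1)}$ iterations per digit for every $\Psi$ (Corollaries 11 and 13). Inexact directions and a line search are allowed.
4. **A lower bound for whole runs.** On a Lasso instance, every descent method that changes only the sampled coordinates needs $\exp(\Omega(\sqrt{\ln N\ln(N/\tau)}))$ iterations (Theorem 14).

### 1.3 Paper outline

Section 2 contains the definitions and the results we quote. Section 3 states the algorithm, and Section 4 analyses its line search. Section 5 collects technical results, and Section 6 proves the main theorems. Section 7 treats the smooth case, and Section 8 compares the bounds.

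## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean and operator norms, and $\|h\|_A^2=\langle h,Ah\rangle$. The entrywise product is $\circ$, and $\mathbf 1_I$ is the indicator vector of $I$. The matrix $X_I$ consists of the columns of $X$ indexed by $I$. The first $m$ entries of a vector $\xi$ form $\xi_{\le m}$, and the others form $\xi_{>m}$.

A *$\tau$-nice* set is a uniformly random subset of $[N]$ of size $\tau$. Throughout,
$$1\le\tau\le N/2,\qquad p=\tau/N,\qquad L=\ln N,\qquad \omega=L^{10}/p.$$
A number $a\ge1$ is fixed and $N$ is sufficiently large. Implied constants depend only on $a$.

**The worst-case rate.** Given $A\succ0$, $x\in\operatorname{dom}\Psi$ and $g\in\mathbb R^N$, put
$$D(h)=-\langle g,h\rangle-\tfrac12\|h\|_A^2-\Psi(x+h)+\Psi(x),\qquad \Delta_S=\max_{\operatorname{supp}h\subseteq S}D(h),\qquad \Delta=\Delta_{[N]}.$$

**Definition 1.** The rate $\sigma_\tau(A)$ is the largest $\sigma$ such that $\mathbf E\Delta_S\ge\sigma\Delta$ for all separable $\Psi$, all $x$ and all $g$, where $S$ is $\tau$-nice.

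Suppose $f$ is quadratic with Hessian $A$ and $g=\nabla f(x)$. Then $\Delta=F(x)-F^*$, and $\Delta_S$ is the decrease achieved by an exact block step. So $\sigma_\tau(A)$ is the best constant in the guarantee
$$\mathbf E[F(x_t)-F^*]\le(1-\sigma)^t(F(x_0)-F^*)\qquad\text{for all }t.$$

**Assumption 2 (Gaussian design).** We have $A=B^TB$ with $B=\operatorname{diag}(\lambda)^{1/2}G$. The matrix $G\in\mathbb R^{M\times N}$ has independent standard normal entries, $M\ge2N$, and $\lambda_1\ge\dots\ge\lambda_M>0$. Moreover,
$$\lambda_i/\lambda_j\le(2j/i)^a\qquad(i\le j\le2N).$$

**Spectral tails.** Define $T_m=\sum_\nu\min(\lambda_\nu,\lambda_m)$. Comparing the sums term by term gives
$$T_j\le T_i\le(2j/i)^aT_j\qquad(i\le j\le 2N).\tag{1}$$
Let $G_m$ consist of the first $m$ rows of $G$. Let $C_m=\operatorname{diag}(\mu)^{1/2}G$, where $\mu_\nu=1/m$ for $\nu\le m$ and $\mu_\nu=\lambda_\nu/T_m$ for $\nu>m$. Then $\sum\mu_\nu\le2$ and $\max\mu_\nu=1/m$. Also,
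$$\|u\|_A^2\le T_1\|C_1u\|^2\ \text{ for all }u,\qquad \|u\|_A^2=T_m\|C_mu\|^2\ \text{ if }G_mu=0.\tag{2}$$

**Definition 3 (Spectral index).** A *chain* consists of integers $0\le k\le N$ and $1\le m_1\le\dots\le m_{k+1}=n\le N$ such that
$$\prod_{j=1}^k\frac n{m_j}\le\Big(\frac Nn\Big)^2.\tag{3}$$
The spectral index is
$$\mathcal K=\max_{\text{chains}}\ \min_{1\le j\le k+1}\ p^{-j}\,\frac{T_{m_j}}{T_n}.$$

Taking $k=0$, and then using (1), shows that $1/p\le\mathcal K\le(2N)^a/p$.

To interpret the formula, consider a direction spread over $n$ coordinates, which has curvature about $T_n$. A block contains $j$ prescribed coordinates with probability about $p^j$, and then offers a substitute direction of curvature about $T_{m_j}$. Condition (3) says which such configurations occur among $N$ Gaussian columns.

**Quoted results.**

- **(T1)** [16,17] Let $X$ be an $r\times n$ standard Gaussian matrix and $u\ge0$. Each of the following holds with probability at least $1-e^{-u^2/2}$. If $r\le n$, the least singular value of $X$ is at least $\sqrt n-\sqrt r-u$. For fixed $\mu\ge0$, we have $\|\operatorname{diag}(\mu)^{1/2}X\|\le(\sum\mu_\nu)^{1/2}+(\max\mu_\nu)^{1/2}(\sqrt n+u)$.
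- **(T2)** [18, Theorem 1] With probability at least $1-c'e^{-cm}$, where $c,c'>0$ are absolute, $\|G_md\|\ge\frac14\sqrt m\|d\|-9\sqrt L\|d\|_1$ for all $d$.
- **(T3)** [14, Lemma 1] Given finitely many $w_i\in\mathbb R^r$ and $\varepsilon>0$, there are $\kappa_i\in[0,1]$, at most $r/\varepsilon$ of which differ from $1$, such that $v_i=\kappa_iw_i$ satisfies $v_i^T(\sum_jv_jv_j^T)^+v_i\le\varepsilon$ for all $i$.
- **(T4)** [19] Every centred Gaussian vector $(Y_j)$ satisfies $\mathbf P(|Y_j|\le s_j\ \forall j)\ge\prod_j\mathbf P(|Y_j|\le s_j)$.

## 3 The Algorithm

**Assumption 4.** There is $\gamma\in(0,1]$ such that $\gamma A\preceq\nabla^2f(x)\preceq A$ for all $x$.

Fix $\theta\in(0,1)$ and $\eta\in[0,1)$. At the iterate $x_t$, write
$$\mathcal L(h)=-\langle\nabla f(x_t),h\rangle-\Psi(x_t+h)+\Psi(x_t).$$
One iteration of FCD consists of four steps.

1. Draw an independent $\tau$-nice set $S$.
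2. Choose $H$ with $\gamma A_{SS}\preceq H\preceq A_{SS}$, for example the Hessian block at $x_t$.
3. Find $h$ supported on $S$ for which $\mathcal L(h)-\frac12\|h\|_H^2$ is at least $1-\eta$ times its maximum over such vectors.
4. Take the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $F(x_t)-F(x_t+\alpha h)\ge\theta\mathcal L(\alpha h)$, and set $x_{t+1}=x_t+\alpha h$.

The sampling and the line search are those of [1]. Step 3 uses the inexactness condition of [5] in place of the residual test of [1]. The two agree for exact solves.

## 4 Bounded step-size and expected decrease of $F$

**Lemma 5.** Let Assumption 4 hold and put $\chi=\frac12\theta(1-\theta)(1-\eta)\gamma^2$. Then
$$\mathbf E[F(x_{t+1})-F^*\mid x_t]\le(1-\chi\sigma_\tau(A))(F(x_t)-F^*).$$

*Proof.* The line search argument follows [1]. Step 3 gives $\mathcal L(h)\ge\frac\gamma2\|h\|_A^2$, and concavity gives $\mathcal L(\alpha h)\ge\alpha\mathcal L(h)$. Hence
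$$F(x_t)-F(x_t+\alpha h)\ge\mathcal L(\alpha h)-\tfrac{\alpha^2}2\|h\|_A^2\ge(1-\alpha/\gamma)\mathcal L(\alpha h).$$
The accepted step is therefore at least $(1-\theta)\gamma/2$. Since $H\preceq A_{SS}$, we have $\mathcal L(h)\ge(1-\eta)\Delta_S$. Thus $F$ decreases by at least $(\chi/\gamma)\Delta_S$.

Finally, convexity of $\Psi$ and the lower Hessian bound give $\Delta\ge D(\gamma(x_*-x_t))\ge\gamma(F(x_t)-F^*)$. Take expectations. ∎

## 5 Technical results

Fix $\Psi,x,g$, and let $d$ maximize $D$ over $\mathbb R^N$. Define
$$\phi_i=-g_id_i-\Psi_i(x^i+d_i)+\Psi_i(x^i).$$
The first lemma reduces the role of the regularizer to sign conditions and one linear equation.

**Lemma 6.** Let $R>0$ and let $\zeta\in[0,R]^N$ be supported on $S$. If $\langle\phi,\zeta\rangle=\langle\phi,\mathbf 1\rangle$ and $\|\zeta\circ d\|_A^2\le R\|d\|_A^2$, then $\Delta_S\ge\Delta/R$. Moreover, $\sigma_\tau(A)\ge p\lambda_{\min}(A)/\lambda_{\max}(A)$.

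*Proof.* For $\zeta'\in[0,1]^N$, convexity of each $\Psi_i$ gives
$$D(\zeta'\circ d)\ge\langle\phi,\zeta'\rangle-\tfrac12\|\zeta'\circ d\|_A^2,$$
with equality at $\zeta'=\mathbf 1$. For the first claim take $\zeta'=\zeta/R$. For the second take $\zeta'=\alpha\mathbf 1_S$ with $\alpha=\lambda_{\min}(A)/\lambda_{\max}(A)$, and use $\mathbf E\|\mathbf 1_S\circ d\|_A^2\le p\|d\|_A^2/\alpha$. ∎

The next lemma shows that a random sample, supplemented by $r+1$ indices, can satisfy $r$ linear equations exactly with nonnegative weights.

**Lemma 7.** Let $w_i\in\mathbb R^r$ and $u_i\in\mathbb R^M$ be finitely many vectors with $\sum\|u_i\|^2\le V$. Let $U$ contain each index independently with probability $q$, and put $\Gamma=110r^2/q^2$. There is a set $J$ with $|J|\le r+1$ such that, with probability at least $3/4$, some $\zeta$ supported on $U\cup J$ satisfies
$$0\le\zeta_i\le\Gamma,\qquad\sum(\zeta_i-1)w_i=0,\qquad\Big\|\sum(\zeta_i-1)u_i\Big\|\le\Gamma\sqrt V.$$

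*Proof.* Apply (T3) with $\varepsilon=q/(48r)$. After a linear change of coordinates on their span, the vectors $v_i=\kappa_iw_i$ satisfy $\sum v_iv_i^T=\mathrm{Id}$ and $\|v_i\|^2\le\varepsilon$. Put $\xi_i=\mathbf 1[i\in U]/q$ and
$$e=\sum(\xi_i-1)v_i,\qquad Q=\sum\xi_iv_iv_i^T,\qquad e'=\sum(\xi_i-1)\kappa_iu_i.$$
By independence,
$$\mathbf E\|e\|^2\le r/q,\qquad \mathbf E\|Q-\mathrm{Id}\|_F^2\le\varepsilon r/q,\qquad \mathbf E\|e'\|^2\le V/q.$$
With probability at least $3/4$, none of the three quantities exceeds twelve times its bound. In that case $\|Q-\mathrm{Id}\|\le\frac12$, so $y=Q^{-1}e$ has $\|y\|\le\varepsilon^{-1/2}$. Consequently
$$\zeta_i'=\kappa_i\xi_i(1-\langle v_i,y\rangle)\in[0,2/q],\qquad\sum\zeta_i'w_i=\sum\kappa_iw_i.$$
Since $\sum\langle v_i,y\rangle^2=\|y\|^2$, the Cauchy–Schwarz inequality gives
$$\Big\|\sum(\zeta_i'-\kappa_i)u_i\Big\|\le\|e'\|+\frac{\|y\|\sqrt V}q\le\Big(\sqrt{12/q}+\sqrt{48r/q^3}\Big)\sqrt V.$$

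The conic Carathéodory theorem gives a nonrandom $\zeta''\ge0$, supported on a set $J$ of size at most $r+1$, such that
$$\sum\zeta_i''(w_i,1)=\sum(1-\kappa_i)(w_i,1).$$
In particular $\|\zeta''\|_1=\|\mathbf 1-\kappa\|_1\le48r^2/q$. Hence $\|\sum(\zeta_i''-1+\kappa_i)u_i\|\le96r^2\sqrt V/q$. Take $\zeta=\zeta'+\zeta''$. ∎

**Lemma 8.** Let $Z\subset\mathbb R^M\times\mathbb R$ be compact, convex and symmetric about the origin, with support function $h_Z$. Let $1\le j<M$ and $\beta>0$. At least one of the following holds.

1. There is a $(j+1)$-dimensional subspace $W\subseteq\mathbb R^M$ such that $(e,0)\in Z$ whenever $e\perp W$ and $\|e\|\le\beta$.
2. There is a $j$-dimensional subspace of $\mathbb R^M$ on which $h_Z(\xi,0)\le(j+1)\beta\|\xi\|$.

*Proof.* Suppose the second statement fails. For $R>0$, the set
$$P_R=\{\xi:\|\xi\|\le R,\ h_Z(\xi,\alpha)\le1\text{ for some }|\alpha|\le R\}$$
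is a compact neighbourhood of $0$. Choose $\xi_0,\dots,\xi_j\in P_R$ spanning a parallelepiped of maximal volume, with corresponding scalars $\alpha_i$. Let $W_R$ be their span. Let $\delta$ be the least distance from one $\xi_i$ to the span of the others. Maximality gives $\operatorname{dist}(\xi,W_R)\le\delta$ for every $\xi\in P_R$.

The vectors $\xi=\sum c_i\xi_i$ with $\sum c_i\alpha_i=0$ form a subspace of dimension at least $j$. On this subspace,
$$h_Z(\xi,0)\le\sum|c_i|\le(j+1)\|\xi\|/\delta.$$
Hence $\delta<1/\beta$.

Let $W$ be a limit point of $W_R$ as $R\to\infty$. By homogeneity, $\beta\operatorname{dist}(\xi,W)\le h_Z(\xi,\alpha)$ for all $(\xi,\alpha)$. If $e\perp W$ and $\|e\|\le\beta$, then $\langle e,\xi\rangle\le h_Z(\xi,\alpha)$ for all $(\xi,\alpha)$. This means $(e,0)\in Z$. ∎

**Lemma 9.** Under Assumption 2, the following hold together with probability $1-o(1)$.

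- **(G1)** $\lambda_{\min}(A)\ge T_{2N}/64$. Every unit vector $d$ satisfies $\|d\|_A^2\ge\omega^{-a}T_n$, where $n=\lceil\|d\|_1^2\rceil$.
- **(G2)** $\|(C_m)_I\|\le6\sqrt{L\max(1,|I|/m)}$ for all $m\in[N]$ and all nonempty $I\subseteq[N]$.
- **(G3)** For all $k\le r\le N$, all orthonormal $w_1,\dots,w_k\in\mathbb R^r$ and all $s_1,\dots,s_k\in[1/N,1]$,
$$\#\{i:|\langle G_re_i,w_j\rangle|\le s_j\ \forall j\}\le\max\Big(8N\prod_j4s_j,\ 7krL\Big).$$

*Proof.* (G1) Take a union bound in (T2) over $m\ge L$, and in (T1) over $m\ge2N$. For every unit $d$ this gives $\|G_md\|^2\ge m/64$ whenever
$$m\ge m_0:=\min(2N,\lceil72^2nL\rceil).$$
With $\lambda_{M+1}=0$, summation by parts yields
$$\|d\|_A^2=\sum_m(\lambda_m-\lambda_{m+1})\|G_md\|^2\ge T_{m_0}/64.$$
Both claims follow from (1).

(G2) Apply (T1) with $u=\sqrt{8|I|L}$. The failure probabilities sum to at most $N\sum_{n\ge1}N^nN^{-4n}=o(1)$.

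(G3) The orthonormal frames have an $N^{-2}$-net, in the metric $\max_j\|w_j-w_j'\|$, consisting of at most $N^{3kr}$ orthonormal frames. By (G2), $\|G_re_i\|\le N$. Passing to the net therefore replaces $s_j$ by at most $2s_j$. Round this up to a power of two, which leaves at most $N^k$ choices of thresholds.

For a fixed frame and fixed thresholds, the count is binomial with mean at most $\mu=N\prod_j4s_j$. It exceeds $n'=\max(8\mu,7krL)$ with probability at most $(e\mu/n')^{n'}\le N^{-7kr}$. A union bound over frames, thresholds, $k$ and $r$ finishes the proof. ∎

## 6 Iteration complexity results for FCD

**Theorem 10.** Under Assumption 2, with probability $1-o(1)$ over $G$,
$$\omega^{-2a-3}\,\mathcal K\ \le\ \frac1{\sigma_\tau(A)}\ \le\ \omega^{16a+10}\,\mathcal K.$$
The left inequality is witnessed by $F(x)=\frac12\|Bx-y\|^2+c\|x\|_1$ at $x=0$, for suitable $y$ and $c>0$.

The right inequality holds on one event for all regularizers, so $\Psi$ may depend on $G$. Combining it with Lemma 5 and Markov's inequality gives the following.

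**Corollary 11.** On this event, let $f$ satisfy Assumption 4 and let $\Psi$ be any separable regularizer. For $0<\epsilon<F(x_0)-F^*$ and $\rho\in(0,1)$, FCD satisfies $\mathbf P(F(x_K)-F^*\le\epsilon)\ge1-\rho$ whenever
$$K\ge\frac{\omega^{16a+10}\,\mathcal K}{\chi}\ln\frac{F(x_0)-F^*}{\epsilon\rho}.$$

### 6.1 The guarantee for every regularizer

The proof reserves some sampled coordinates to cancel the sampling error. These coordinates may be ineffective in a few directions, and each such direction costs a factor $p$. Property (G3) limits the number and severity of these directions.

*Proof of the right inequality in Theorem 10.* Assume (G1)–(G3). If $\tau<\sqrt N$, then $\omega>\sqrt N$. In that case the claim follows from Lemma 6, because (1), (2), (G1) and (G2) bound the condition number of $A$ by $2304LN(4N)^a$.

Let $\tau\ge\sqrt N$. Fix $d\ne0$ and $\phi$ as in Section 5. The hypotheses on $\zeta$ in Lemma 6 do not change when $d$ is rescaled. We may therefore construct $\zeta$ assuming $\|d\|=1$. Put $n=\lceil\|d\|_1^2\rceil$.

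**Step 1: the levels.** Let $k$ be the largest integer with $p^{-k}\le\mathcal K$, so that $1\le k\le2aL$. For $j\le k$, let $\bar m_j$ be the least $m\in[n]$ with $T_m\le p^j\mathcal KT_n$, and set
$$m_j=\lfloor(\bar m_j-1)/\omega^{14}\rfloor.$$
Both sequences are nondecreasing. By (1),
$$T_{\max(m_j,1)}\le\omega^{15a}p^j\mathcal KT_n.\tag{4}$$

Suppose that $m_1\ge1$; the case $m_1=0$ is treated in Step 4. For the sequence $(\bar m_1-1,\dots,\bar m_k-1,n)$, every term of the minimum in Definition 3 exceeds $\mathcal K$. This sequence must therefore violate (3), and so
$$\prod_{j=1}^k\sqrt{m_j/n}\le\omega^{-7k}\,n/N.\tag{5}$$

**Step 2: the reserved coordinates.** Let $S_1$ and $S_2$ be independent sets, each containing every index independently with probability $q=p/(8L^2)$.

Order the entries of $d$ by decreasing magnitude. Since $\sum_{i\le N}1/i\le1+L$, there is an index $n_0$ such that the $n_0$th magnitude $\delta$ satisfies $n_0\delta\ge\sqrt n/(2L)$. As $n_0\delta^2\le1$, we also have $n_0\ge n/(4L^2)$.

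Let $I$ be the set of those $n_0$ largest coordinates that lie in $S_1$. Since $n>\omega^{14}$, Chebyshev's inequality gives $|I|\ge qn_0/2$ with probability $1-o(1)$. In that case,
$$|I|\ge n/\omega,\qquad\delta|I|\ge\sqrt n/\omega,\qquad|d_i|\ge\delta\quad(i\in I).\tag{6}$$
Fix such an $S_1$.

**Step 3: some level admits a correction.** For $j\le k$ and $m=m_j$, define
$$Z_j=\Big\{\Big(C_mz+v,\ \sum_{i\in I}\frac{\phi_iz_i}{d_i}\Big):\ \operatorname{supp}z\subseteq I,\ \|z\|_\infty\le\delta,\ v_{\le m}=0,\ \|v\|\le2\omega^3\Big\}.$$
We claim that the first alternative of Lemma 8, with $\beta=\omega^2$, holds for some $j\le k$.

Suppose not. Then for each $j$ there is a $j$-dimensional subspace on which
$$\delta\|(C_m)_I^T\xi\|_1+2\omega^3\|\xi_{>m}\|\le\omega^3\|\xi\|.\tag{7}$$
Let $r=\lfloor n/\omega^2\rfloor$, so that $m\le r\le|I|$. Map $\xi$ to $w=(\sqrt{m\mu_\nu}\,\xi_\nu)_{\nu\le r}$. We have $w_{\le m}=\xi_{\le m}$, so (7) gives $\|\xi\|\le2\|w\|$. In particular the image is a $j$-dimensional subspace of $\mathbb R^r$.

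The rows of $C_m$ beyond the $r$th equal those of $C_r$ multiplied by $\sqrt{T_r/T_m}\le1$. Using (7) for the whole of $\xi$, and (G2) for the discarded part $\xi_{>r}$, we obtain
$$\frac1{|I|}\sum_{i\in I}|\langle G_re_i,w\rangle|\le\sqrt m\,\|\xi\|\Big(\frac{\omega^3}{\delta|I|}+6\sqrt{\frac Lr}\Big)\le4\omega^4\sqrt{\frac mn}\,\|w\|.$$

Choose orthonormal $w_1,\dots,w_k$ successively, with $w_j$ in the $j$th image. Put $s_j=\omega^5\sqrt{m_j/n}\in[1/N,1]$. By Markov's inequality, all but a fraction $4k/\omega\le\frac12$ of the indices $i\in I$ satisfy $|\langle G_re_i,w_j\rangle|\le s_j$ for every $j$. By (6), there are at least $n/(2\omega)$ such indices.

On the other hand, (G3) and (5) bound their number by $\max(32,7kL)\,n/\omega^2$. This contradiction proves the claim. Fix the resulting $j$, $m=m_j$ and $W$. They do not depend on $S_2$.

**Step 4: the weights.** Apply Lemma 7 to the indices outside $I$, with the sample $S_2\setminus I$ and the vectors
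$$u_i=d_iC_me_i,\qquad w_i=(\phi_i,\ P_Wu_i)\in\mathbb R\times W.$$
Here $P_W$ is the orthogonal projector onto $W$. By (G2) we may take $V=36L$, and then $\Gamma\sqrt V\le\omega^2$. Set $\zeta_i=1$ on $I$.

With probability at least $3/4$, we obtain $\zeta\in[0,\omega^2]^N$ supported on $S_1\cup S_2\cup J$, where $|J|\le j+3$. It satisfies $\langle\phi,\zeta\rangle=\langle\phi,\mathbf 1\rangle$. The error $u=(\zeta-\mathbf 1)\circ d$ satisfies $C_mu\perp W$ and $\|C_mu\|\le\omega^2$.

By Step 3, $(-C_mu,0)\in Z_j$. Let $z,v$ represent this point, and add $z_i/d_i$ to $\zeta_i$ for each $i\in I$. These weights stay in $[0,2]$ by (6), and $\langle\phi,\zeta\rangle$ is unchanged. The new error $u+z$ satisfies $C_m(u+z)=-v$, so (2) gives
$$\|\zeta\circ d-d\|_A^2\le4\omega^6T_m.\tag{8}$$

If instead $m_1=0$, take $j=m=1$ and apply Lemma 7 to all indices, with $w_i=\phi_i$ and $u_i=d_iC_1e_i$. The first part of (2) then gives (8) without any correction.

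In both cases, (4), (8), (G1) and $p^j\mathcal K\ge1$ show that $\zeta$ satisfies the hypotheses of Lemma 6 with
$$R=\omega^{16a+7}p^j\mathcal K.$$

**Step 5: the block.** If $|S_1\cup S_2|\le\tau/L^2$, extend $S_1\cup S_2$ uniformly to a set $S$ of size $\tau$. Otherwise draw $S$ afresh. By symmetry, $S$ is $\tau$-nice.

The size condition holds with probability $1-o(1)$. So, with probability at least $\frac12$, it holds and the construction above succeeds. Conditionally on such $S_1,S_2$,
$$\mathbf P(J\subseteq S)\ge\big(p(1-2/L^2)\big)^{j+3}\ge\tfrac12p^{j+3}.$$
When $J\subseteq S$, Lemma 6 gives $\Delta_S\ge\Delta/R$. The factors $p^j$ cancel, and
$$\mathbf E\Delta_S\ge\frac{p^3\Delta}{4\omega^{16a+7}\mathcal K}\ge\frac{\Delta}{\omega^{16a+10}\mathcal K}.\qquad∎$$

### 6.2 A matching Lasso instance

In the next construction, progress requires moving coordinate $k+1$. That move is cheap only when coordinates $1,\dots,k$ move with it.

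**Lemma 12.** Let $1\le k\le L$, $n\le N$ and $\varepsilon\in(0,1]$. Let $r_1,\dots,r_k\in[\omega,n/4]$ be integers with
$$\prod_{j=1}^k\frac{\varepsilon\sqrt{r_j/n}}{6L}\ge\frac{2n}N.\tag{9}$$
With probability $1-o(1)$, there are $y$ and $c>0$ such that $F(x)=\frac12\|Bx-y\|^2+c\|x\|_1$ has the following properties.

1. $F(0)-F^*\ge1/(\omega T_n)$.
2. $F(x)=F(0)+\frac12\|x\|_A^2-x^{k+1}+P(x)$ for a function $P\ge0$.
3. For each $j\le k$ there is $v_j$ with $\|v_j\|^2\le9/(r_j\lambda_{r_j})$ such that
$$|x^{k+1}-x^j-\langle v_j,Bx\rangle|\le\varepsilon P(x)\qquad\text{for all }x.\tag{10}$$

*Proof.* Each probabilistic assertion below holds with probability $1-o(1)$. Put $J=[k+1]$, $r=\lfloor n/4\rfloor$ and $\pi=1/(L\sqrt n)$.

*The vectors $v_j$.* By (T1), each matrix $(G_{r_j})_J$ has least singular value at least $\sqrt{r_j}/2$. Let $w_j$ be the least-norm solution of $(G_{r_j})_J^Tw_j=e_{k+1}-e_j$, padded with zeros. Then $\|w_j\|\le3/\sqrt{r_j}$. The vector $v_j=\operatorname{diag}(\lambda)^{-1/2}w_j$ has the stated norm bound.

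*The auxiliary columns.* Call $i\notin J$ eligible if $|\langle G_re_i,w_j\rangle|\le\varepsilon\pi$ for all $j$. A standard normal variable lies in $[-s,s]$ with probability at least $s/2$ when $s\le1$. Given the columns in $J$, (T4) and (9) show that the other indices are independently eligible with probability at least $2n/N$. Hence at least $n$ are eligible. Let $I$ consist of the first $n$.

*A direction of low curvature.* Let $E=\operatorname{span}(w_1,\dots,w_k)\subseteq\mathbb R^r$. Condition on $(G_r)_J$ and on the $E$-components of the other columns of $G_r$. The vectors $z$ supported on $I$ with $P_EG_rz=0$ form a subspace of dimension at least $n-k$. On it, $G_r$ acts as a standard Gaussian map into $E^\perp$. By (T1), this map is onto, with least singular value at least $\sqrt n/4$.

The vector $G_r\mathbf 1_J$ lies in $E^\perp$ by the choice of the $w_j$. Its norm is at most $\sqrt{(k+1)n}$. Thus some $z$ supported on $I$ satisfies
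$$G_r(\mathbf 1_J+z)=0,\qquad\|z\|\le4\sqrt{k+1}.$$
The vector $d=\mathbf 1_J+z$ depends only on $G_r$. Its conditional expected energy $\|d\|_A^2$ is therefore at most $17(k+1)T_r$. Markov's inequality and (1) give $\|d\|_A^2\le\omega T_n/8$.

*The objective.* Choose $c\ge\pi$ with $\varepsilon c\ge|\langle Be_i,v_j\rangle|$ for all $i,j$. Since $B^T$ is onto, we can choose $y$ with
$$(B^Ty)_i=\begin{cases}c&i\le k,\\ c+1&i=k+1,\\ (c-\pi)\operatorname{sign}z_i&i\in I,\\ 0&\text{otherwise.}\end{cases}$$
Property 2 holds with $P(x)=c\|x\|_1-\langle B^Ty,x\rangle+x^{k+1}$, and
$$P(x)\ge\pi\sum_{i\in I}|x^i|+c\sum_{i\notin I\cup J}|x^i|.$$
Together with eligibility and the choice of $c$, this proves (10).

Finally, $P(d)=\pi\|z\|_1\le\frac12$. Minimizing $F$ along the ray through $d$ gives $F(0)-F^*\ge1/(8\|d\|_A^2)$, which is property 1. ∎

*Proof of the left inequality in Theorem 10.* Take a chain attaining $\mathcal K$. The indices $j$ with $T_{m_j}>\omega^{2a}T_n$ form an initial segment $[k']$. The next term of the chain gives
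$$\mathcal K\le p^{-k'-1}\omega^{2a}.\tag{11}$$
If $k'=0$, the claim follows from $\sigma_\tau(A)\le1$. Otherwise (1) gives $m_j<2n/\omega^2$ for $j\le k'$, so (3) implies $k'\le L$.

Fix $j\le k'$, and put $m=\lceil\omega m_j\rceil$ and $r=\lfloor n/4\rfloor$. Then $m\le r$, and (1) gives $T_m\ge T_{m_j}/(4\omega)^a\ge2T_r$. Therefore
$$\tfrac12T_m\le m\lambda_m+\sum_{m<\nu\le r}\lambda_\nu\le2L\max_{m\le\nu\le r}\nu\lambda_\nu.$$
So some $r_j\in[m,r]$ satisfies $r_j\lambda_{r_j}\ge T_{m_j}/\omega^{a+1}$.

Since $r_j\ge\omega m_j$, condition (3) implies (9) with $k'$ factors and $\varepsilon=1$. Take the instance of Lemma 12, at the point $0$.

If $j\notin S$ and $x$ is supported on $S$, then (10) gives
$$F(0)-F(x)\le\langle v_j,Bx\rangle-\tfrac12\|Bx\|^2\le\tfrac12\|v_j\|^2.$$
Hence
$$\frac{\Delta_S}\Delta\le5\omega^{a+2}\frac{T_n}{T_{m_j}}\le\frac{5\omega^{a+2}p^{-j}}{\mathcal K}.$$
The first index of $[k']$ missing from $S$ equals $j$ with probability at most $p^{j-1}$. No index is missing with probability at most $p^{k'}$. Using (11),
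$$\frac{\mathbf E\Delta_S}\Delta\le\frac{5L\omega^{a+2}+\omega^{2a}}{p\,\mathcal K}\le\frac{\omega^{2a+3}}{\mathcal K}.\qquad∎$$

### 6.3 Power-law spectra

In this subsection $\lambda_j=j^{-a}$ with $a>1$. Write $b=a-1$ and $\ell=\ln(N/\tau)$. Then
$$m^{-b}\le T_m\le(1+1/b)\,m^{-b}.$$

**Corollary 13.** With probability $1-o(1)$,
$$\ln\frac1{\sigma_\tau(A)}=2\sqrt{(a-1)\ln N\,\ln\frac N\tau}+O\Big(\ln\frac N\tau+\ln\ln N\Big).$$

*Proof.* By Theorem 10, it suffices to show that $\ln\mathcal K=2\sqrt{bL\ell}+O(\ell)$.

Put $E=\ln\mathcal K-\ln(1+1/b)$. An optimal chain satisfies $b\ln(n/m_j)\ge E-j\ell$ for all $j\le k+1$. By (3),
$$2bL\ge\sum_{j\ge1}(E-j\ell)_+\ge\frac{(E-\ell)_+^2}{2\ell}.$$
This gives the upper bound.

For the lower bound let $k=\lfloor2\sqrt{b(L-\ln2)/\ell}\rfloor-2$. If $k<1$, the bound follows from $\mathcal K\ge1$. Otherwise take
$$n=\lceil e^{k\ell/b}\rceil,\qquad m_j=\lceil ne^{-(k-j)\ell/b}\rceil\quad(j\le k).$$
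This is a chain, because
$$\sum_j\ln(n/m_j)+2\ln n\le\frac{(k+2)^2\ell}{2b}+2\ln2\le2L.$$
Rounding changes each $m_j$ by a factor of at most two. Every term of the minimum in Definition 3 is therefore at least a constant times $e^{k\ell}$. ∎

Growth of this type also occurs over whole runs.

**Theorem 14.** Let $\ell=o(L)$, fix $0<\kappa<\sqrt{1-1/a}$, and put $K=\lfloor e^{\kappa\sqrt{L\ell}}\rfloor$. With probability $1-o(1)$ there is a Lasso objective with design $B$ for which the following holds. Let $x_0=0$, let $F(x_t)\le F(0)$ for all $t$, and let $x_{t+1}-x_t$ be supported on a $\tau$-nice set $S_t$. Then, with probability at least $1-1/L$,
$$F(x_t)-F^*>\tfrac12(F(0)-F^*)\qquad\text{for all }t\le K.$$

*Proof.* Apply Lemma 12 with
$$k=\lceil\ln(KL)/\ell\rceil,\qquad r_j=\lceil\omega\rceil,\qquad\varepsilon=\frac1{8K},\qquad n=\lceil\omega^{2+2/b}K^{2/b}\rceil.$$
The logarithm of the left side of (9) is $-(\kappa^2a/b+o(1))L$. That of the right side is $-(1-o(1))L$. Since $\kappa^2a/b<1$, condition (9) holds.

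With probability at least $1-Kp^k\ge1-1/L$, each of the first $K$ blocks misses some $j\le k$. Assume this, and put $X_t=x_t^{k+1}$ and $\bar v=3\lceil\omega\rceil^{b/2}$, so that $\|v_j\|\le\bar v$.

The condition $F(x_t)\le F(0)$ gives $\frac12\|x_t\|_A^2+P(x_t)\le X_t$. Suppose $X_{t+1}>X_t$. Apply (10) at both iterates, with an index $j\notin S_t$, to get
$$X_{t+1}-X_t\le2\bar v\sqrt{2X_{t+1}}+2\varepsilon X_{t+1}.$$
In all cases, therefore, $(1-2\varepsilon)\sqrt{X_{t+1}}\le\sqrt{X_t}+3\bar v$. Since $(1-2\varepsilon)^K\ge\frac34$, we obtain $\sqrt{X_t}\le4K\bar v$ for $t\le K$. By the choice of $n$,
$$F(0)-F(x_t)\le X_t\le144K^2\lceil\omega\rceil^b<\frac1{2\omega T_n}.$$
Property 1 of Lemma 12 completes the proof. ∎

## 7 The rate of FCD on smooth functions

For comparison, we verify in our model the kind of bound known from [9,10].

**Proposition 15.** Let Assumption 2 hold and $\tau\ge\sqrt N$. With probability $1-o(1)$, every problem with $\Psi=0$ satisfies $\mathbf E\Delta_S\ge c\,p^{a+1}L^{-2}\Delta$, where $c=c(a)>0$.

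*Proof.* Let $S_1,S_2$ be independent uniform sets of size $n=\lfloor\tau/2\rfloor$. Their union can be extended to a $\tau$-nice set. Put $m=\lfloor n/4\rfloor$. By (T1) and Markov's inequality, with probability $1-o(1)$ the matrix $(G_m)_{S_1}$ has least singular value at least $\sqrt n/4$ for at least half of the sets $S_1$. Fix such a set, and assume (G1) and (G2).

For each $i$ there is $z$ supported on $S_1$ with $G_mz=G_me_i$ and $\|z\|\le12\sqrt L$. By (2) and (G2), $\|e_i-z\|_A^2=O(L^2T_m)$. Let $\Pi$ project orthogonally onto the range of $B_{S_1}$. Then every column of $(\mathrm{Id}-\Pi)B$ has squared norm $O(L^2T_m)$.

Choose $h$ supported on $S_1\cup S_2$ with
$$Bh=\Pi Bd+\tfrac Nn(\mathrm{Id}-\Pi)B(\mathbf 1_{S_2}\circ d).$$
Averaging over $S_2$ gives $\mathbf EBh=Bd$ and
$$\mathbf E\|h\|_A^2\le\|d\|_A^2+O(L^2T_m/p)\|d\|^2\le R\|d\|_A^2,$$
where $R=O(L^2p^{-a-1})$ by (G1) and (1). Since $g=-Ad$, we have $\mathbf ED(h/R)\ge\Delta/R$. ∎

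## 8 Discussion/Comparison

### 8.1 Comparison of complexity results

Consider a quadratic $f$ with $\lambda_j=j^{-a}$, and a regularizer that adds no strong convexity. The bounds in [1,5] contain the ratio of a block norm to $\lambda_{\min}(A)$. Those in [3,4] compare $A$ with a normalized expected block matrix, which dominates $\frac12\operatorname{diag}(A)$. Each therefore gives at least a constant times $\min_iA_{ii}/\lambda_{\min}(A)$ iterations per digit.

By (G1), $A_{ii}\ge\omega^{-a}$. Testing a vector in the kernel of $G_{N-1}$, and using (2) and (G2), gives $\lambda_{\min}(A)=O(LN^{1-a})$. For fixed $p$ this leads to the following comparison, up to polylogarithmic factors.

| Regularizer | Quantity | Size |
|---|---|---|
| $\Psi=0$ | Reciprocal rate (Proposition 15) | $1$ |
| All separable $\Psi$ | Earlier guarantees [1,3,4,5] | at least $N^{a-1}$ |
| All separable $\Psi$ | Best possible reciprocal rate (Corollary 13) | $\exp\big(2\sqrt{(a-1)\ln N\ln(1/p)}\big)$ |

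In this setting the polynomial gap between the smooth and proximal bounds does come from the analysis, as suggested in [3]. A smaller gap, which still exceeds every power of $\ln N$, belongs to the method.

### 8.2 Scope of the results

The results are asymptotic, and the powers of $\omega$ have not been optimized. Corollary 13 identifies the leading term when $\tau=N^{1-o(1)}$. For $\tau=N^{1-s}$ with fixed $s$, it gives the exponent $2\sqrt{(a-1)s}$ only up to $O(s)$.

The sharp formula concerns the constant in the linear convergence guarantee. For the length of a whole run, Corollary 11 and Theorem 14 agree only up to a constant factor in the exponent. We have not determined that constant.

The hard instances choose the response $y$ after seeing the design, so typical responses may be easier. All bounds count outer iterations and do not include the cost of the block subproblems.

## 9 Conclusion

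For Gaussian designs with at most polynomial spectral decay, the index $\mathcal K$ determines the best rate that FCD can guarantee over all separable convex regularizers, up to a power of $(N/\tau)\ln N$. The Lasso at the origin is a worst case to that precision. With power-law spectra and blocks of proportional size, Hessian blocks give subpolynomial iteration complexity for every regularizer, but they cannot give the polylogarithmic complexity of the smooth problem.
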